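\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\setlist[enumerate]{label=\textup{(\arabic*)}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\LB}{\mathcal{L}_{\mathrm{BPAL}}}
\newcommand{\up}[1]{[{\uparrow}#1]}
\newcommand{\Eq}{\mathit{Eq}}
\newcommand{\Le}{\mathit{Le}}
\newcommand{\Next}{\mathit{Next}}
\newcommand{\Loc}{\mathit{Loc}}
\newcommand{\Go}{\mathit{Go}}
\newcommand{\End}{\mathit{End}}
\newcommand{\First}{\mathit{First}}
\newcommand{\Last}{\mathit{Last}}

\title{Tight bounds for $\sigma$-validity in single-agent iterated announcements}
\author{Claude}
\date{Autonomous unpublished manuscript}

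\begin{document}
\maketitle

\begin{abstract}
Yamada's classification of $\sigma$-validity contains two infinite hierarchies: for every $k\geq2$, some formula is $0^k$-valid but not $0^{k+1}$-valid in S5, and some formula is $01^k$-valid but not $01^{k+1}$-valid in K45, KD45, and S5. In this paper, we determine how short these witnesses can be when there is one agent, counting each proposition letter as one symbol. The least length is $\Theta(k)$ in the basic epistemic language and $\Theta(\log k)$ if announcement operators are allowed. If instead the biconditional is added as a primitive connective, it is $\Theta(k^{\log_2\gamma})$, where $\gamma$ is the golden ratio, and no finite set of Boolean connectives does better. The lower bounds come from optimal stabilization bounds. A basic formula with $m$ boxes stops changing any single-agent K45 model after $m+1$ announcements, and with arbitrary Boolean connectives it does so after at most $(m+1)^{1.4404\ldots}$ announcements. The earlier bound was exponential in the number of letters. We also show that, for one agent, $0^\omega$-validity in S5 and $01^\omega$-validity in K45, KD45, and S5 are coNP-complete without announcement operators and coNEXPTIME-complete with them.
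\end{abstract}

\section{Introduction}
A formula that speaks about beliefs can change its truth value by being announced, so announcing it again need not be redundant. Believed public announcement logic (BPAL), due to \citet{GG}, is a convenient setting for such repetitions. An announcement of $\varphi$ removes the arrows into the states that falsify $\varphi$ and keeps the states themselves. We can therefore record the truth value of $\varphi$ at a fixed state after each round.

\citet{AvDW} call $\varphi$ \emph{$\sigma$-valid}, for a binary sequence $\sigma$, if this record begins with $\sigma$ whenever its first digit is that of $\sigma$. Thus a $01^\omega$-valid formula is a lie that makes itself true for good, and a $0^\omega$-valid formula is a lie that no amount of repetition makes true. \citet{Ya} classified the sequences $\sigma$ for K45, KD45, and S5. For sequences that begin with $1$, he proved collapse lemmas: the first three digits decide everything. For sequences that begin with $0$, he found two infinite hierarchies,
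\[
[01],\ [011],\ [0111],\ \ldots\qquad\text{and}\qquad[00],\ [000],\ [0000],\ \ldots,
\]
where $[\sigma]$ is the class of sequences with the same valid formulas as $\sigma$. With one agent, the first hierarchy is strict in K45, KD45, and S5, and the second is strict in S5. We call a formula that witnesses the strictness at level $k$ a \emph{separator}.

These hierarchies admit no collapse lemma that works for all formulas at once. With one agent, however, they do collapse for each individual formula. Indeed, a formula with $p$ letters stops changing the model after $2^p$ announcements \citep[proof of Lemma~6]{Yb}. This is the best general bound we know of in the literature, and it shows that separators have length $\Omega(\log k)$. The separators in \citet{Ya} have length of order $k^3$ for the first hierarchy and $k^4$ for the second. How far can the collapse lemmas, and the separators, be improved?

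In this paper, we answer this question for one agent. The answer depends on the language, although all the languages in Table~\ref{tab} are equally expressive. A Boolean connective is \emph{unate} if it is monotone or antitone in each argument. For example, $\lnot,\land,\lor,\to$ are unate and $\leftrightarrow$ is not. One non-unate connective lets a formula stay informative for a superlinear number of rounds. The exponent is then exactly $1/\log_2\gamma=1.4404\ldots$, whichever non-unate connectives are used.

\begin{table}[htbp]
\centering\small
\begin{tabular}{lccc}
\toprule
Language & Shortest separator & Rounds, for length $s$ & $0^\omega$-, $01^\omega$-validity\\
\midrule
Unate connectives only & $\Theta(k)$ & $\Theta(s)$ & coNP-complete\\
Some non-unate connective & $\Theta(k^{\log_2\gamma})$ & $\Theta(s^{1/\log_2\gamma})$ & coNP-complete\\
Announcement operators & $\Theta(\log k)$ & $2^{\Theta(s)}$ & coNEXPTIME-complete\\
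\bottomrule
\end{tabular}
\caption{Results for one agent and finitely many connectives, with $\gamma=(1+\sqrt5)/2$. Validity of $0^k$ and $0^\omega$ refers to S5, and that of $01^k$ and $01^\omega$ to K45, KD45, or S5.}
\label{tab}
\end{table}

The restriction to one agent is needed for any bound on the number of rounds. With two agents, the truth value of a formula may never stabilize \citep[Proposition~8]{AvDW}. See \citet{Yc} for the general theory of stabilization.

Several ideas below come from earlier work. Our separators delete one type of state per round, as those of \citet{Ya} do. The dividing line between unate and non-unate connectives appears in \citet{BKS}, where unate connectives are called locally monotone. They show that this line governs succinctness over K, whereas over S5 all finite complete bases are polynomially related. Their translation, combined with our linear bound, would give some polynomial bound on the number of rounds. Our point is the exact exponent. Counting changes of truth along a chain is the method of \citet{Markov} for the inversion complexity of Boolean functions; see \citet{Morizumi} for formulas. That tree-shaped nesting of modalities is much weaker than general nesting is also the theme of \citet{Gottlob}, in the setting of NP queries.

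Section~\ref{sec:defs} fixes the languages and the semantics. Section~\ref{sec:main} states the three theorems and derives them from the lemmas of Section~\ref{sec:lemmas}, which are grouped into collapse, nonexistence, existence, and complexity lemmas. Section~\ref{sec:disc} interprets the results and lists what remains open.

\section{Basic definitions}\label{sec:defs}
There is one agent throughout. Let $\mathbf{Prop}$ be a countably infinite set of letters. The symbol $\B$ always denotes a finite set of Boolean connectives that contains $\lnot$ and $\land$.

\begin{definition}
The language $\La(\B)$ is generated from $\mathbf{Prop}$ by $\Box$ and the connectives in $\B$. The basic language is $\La=\La(\{\lnot,\land\})$. The language $\LB$ extends $\La$ with the formation rule $\up{\varphi}\psi$. Other connectives, $\top$, $\bot$, and $\Diamond$ are abbreviations. The \emph{length} $|\varphi|$ is the number of nodes in the syntax tree of $\varphi$, and $b(\varphi)$ is the number of occurrences of $\Box$ in $\varphi$. Both are computed after expanding abbreviations.
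\end{definition}

Truth in a model $M=(W,R,V)$ is defined as usual, with $M,w\models\up{\varphi}\psi$ iff $M|\varphi,w\models\psi$. Here $M|\varphi$ is obtained from $M$ by deleting every arrow whose target falsifies $\varphi$. We write $M|^t\varphi$ for the result of $t$ such updates. A model is K45 if $R$ is transitive and Euclidean, KD45 if $R$ is also serial, and S5 if $R$ is an equivalence relation.

\begin{definition}[\citealp{AvDW}]
The \emph{pattern} of $\varphi$ at $M,w$ is the sequence of truth values of $\varphi$ at $M|^t\varphi,w$ for $t=0,1,2,\ldots$. Let $\sigma$ be a finite or infinite binary sequence of length at least $2$. The formula $\varphi$ is \emph{$\sigma$-valid} in a class of models if, at every pointed model of the class, its pattern begins with $\sigma$ whenever it begins with the first digit of $\sigma$.
\end{definition}

Note that only the initial model has to lie in the class. The following normal form for models is standard.

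\begin{definition}
A \emph{valuation} is a subset of $\mathbf{Prop}$, and a \emph{cluster} is a set of valuations. For a cluster $C$ and a valuation $x$, put $C,x\models p$ iff $p\in x$, treat the connectives as usual, and put
\[
C,x\models\Box\psi\iff C,y\models\psi\text{ for all }y\in C,\qquad
C,x\models\up{\varphi}\psi\iff C|\varphi,x\models\psi,
\]
where $C|\varphi=\{y\in C: C,y\models\varphi\}$. The \emph{run} of $\varphi$ from $C$ is given by $C_0=C$ and $C_{t+1}=C_t|\varphi$. A formula $N$ is \emph{subjective} if its truth at $C,x$ never depends on $x$, and we then write $C\models N$.
\end{definition}

In a K45 model, $wRv$ implies $R(v)=R(w)$, and updates preserve K45. Let $x$ be the valuation of $w$ and $C$ the set of valuations of the states in $R(w)$. By induction on formulas, $M,w$ and $C,x$ satisfy the same formulas. Moreover, a state of $R(w)$ is still accessible from $w$ after $t$ announcements iff its valuation lies in $C_t$. In KD45 we have $C\neq\varnothing$, and in S5 we have $x\in C$. Conversely, every pair $C,x$ arises from the K45 model with domain $C\cup\{x\}$ and relation $(C\cup\{x\})\times C$. This model is KD45 if $C\ne\varnothing$, and S5 if $x\in C$. From now on we work only with pairs $C,x$.

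\section{Bounds for $\sigma$-validity}\label{sec:main}
\begin{definition}
For $k\geq2$, a \emph{$0^k$-separator} is a formula that is $0^k$-valid but not $0^{k+1}$-valid in S5. For $k\geq1$, a \emph{$01^k$-separator} for K45, KD45, or S5 is a formula that is $01^k$-valid but not $01^{k+1}$-valid in that class.
\end{definition}

A separator is never valid for a trivial reason, since a counterexample to the longer sequence realizes the shorter one. We define $0^k$-separators only for S5 because single-agent K45 and KD45 have none \citep{Ya}.

\begin{definition}
The \emph{rank} of a run is the least $t$ with $C_t=C_{t+1}$. The \emph{rank} $\rho(\varphi)$ of a formula is the greatest rank of a run of $\varphi$.
\end{definition}

Equivalently, $\rho(\varphi)$ is the least $t$ such that $M|^t\varphi=M|^{t+1}\varphi$ for all K45 models $M$. Valuations that agree on the letters of $\varphi$ are deleted together. Hence, as in \citet[Lemma~6]{Yb},
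\begin{equation}\label{eq:trivial}
\rho(\varphi)\leq2^{|\varphi|}.
\end{equation}
We fix the constants
\[
\gamma=\frac{1+\sqrt5}{2},\qquad\beta=\log_2\gamma=0.6942\ldots,\qquad\alpha=1/\beta=1.4404\ldots.
\]

\begin{theorem}[Length theorem]\label{thm:length}
With one agent, the least length of a $0^k$-separator, and the least length of a $01^k$-separator for each of K45, KD45, and S5, is
\begin{enumerate}
\item $\Theta(k)$ in $\La(\B)$, if every connective in $\B$ is unate;
\item $\Theta(k^\beta)$ in $\La(\B)$, if some connective in $\B$ is not unate;
\item $\Theta(\log k)$ in $\LB$.
\end{enumerate}
In the three cases, the greatest rank of a formula of length at most $s$ is $\Theta(s)$, $\Theta(s^\alpha)$, and $2^{\Theta(s)}$, respectively.
\end{theorem}

The next theorem counts only boxes. It places no limit on the letters or on the propositional parts of the formula.

\begin{theorem}[Collapse theorem]\label{thm:collapse}
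With one agent, let $\varphi\in\La(\B)$ and $m=b(\varphi)$.
\begin{enumerate}
\item $\rho(\varphi)\leq(m+1)^\alpha$.
\item If every connective in $\B$ is unate, then $\rho(\varphi)\leq m+1$. For every $m$, some formula of $\La$ attains this bound.
\item For every $k\geq2$, the least number of boxes in a $0^k$-separator in $\La$ is at least $k$ and at most $k+2$.
\end{enumerate}
\end{theorem}

\begin{remark}
Let $\varphi\in\La$ have $m\geq1$ boxes. By (3), if $\varphi$ is $0^{m+1}$-valid in S5, then it is $0^\omega$-valid in S5. For $m\geq4$, the exponent $m+1$ cannot be replaced by $m-2$. By (2), if $\varphi$ is $01^{m+1}$-valid in K45, KD45, or S5, then it is $01^\omega$-valid in the same class.
\end{remark}

\begin{theorem}[Complexity theorem]\label{thm:complexity}
With one agent, deciding $0^\omega$-validity in S5, and deciding $01^\omega$-validity in each of K45, KD45, and S5, is coNP-complete for $\La(\B)$ and coNEXPTIME-complete for $\LB$.
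\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:length}--\ref{thm:complexity}]
\textbf{Collapse theorem.} Part (1) is Lemma~\ref{lem:golden}. The bound in (2) is Lemma~\ref{lem:linear}. It is attained by
\[
\lnot\Bigl(p_0\lor\bigvee_{i=1}^m(p_i\land\Box\lnot p_{i-1})\Bigr),
\]
whose run from $\{\{p_0\},\ldots,\{p_m\}\}$ deletes one valuation per round until none is left. Part (3) is given by Lemmas~\ref{lem:non}(2) and~\ref{lem:kplus2}.

\smallskip\noindent\textbf{Length theorem.} The upper bounds on the rank follow from Theorem~\ref{thm:collapse} and \eqref{eq:trivial}. A separator at level $k$ has rank at least $k$ by Lemma~\ref{lem:non}(1), which gives the lower bounds on its length. For the upper bounds on the length, take the $K$-counter of Lemma~\ref{lem:counter} and apply Lemma~\ref{lem:sep} with $\theta=\top$. For $K=k$, the formula $\varphi^0$ is a $0^k$-separator. For $K=k+1$, the formula $\varphi^1$ is a $01^k$-separator for all three classes. These formulas have the required lengths. As their rank is at least $k$, they also give the lower bounds on the greatest rank.

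\smallskip\noindent\textbf{Complexity theorem.} Combine Lemmas~\ref{lem:conp} and~\ref{lem:conexp}.
\end{proof}

\section{Lemmas for the main theorems}\label{sec:lemmas}
\subsection{Collapse lemmas}
To make induction on formulas possible, we consider arbitrary decreasing sequences of clusters and not only runs.

\begin{definition}
A \emph{chain} is a finite sequence $C_0\supseteq\cdots\supseteq C_T$ of clusters. Along a chain, a subjective formula $N$ \emph{rises} at $t$ if it is false at $C_t$ and true at $C_{t+1}$. It \emph{falls} at $t$ if it is true at $C_t$ and false at $C_{t+1}$. Let $c(N)$ be its total number of rises and falls.

The \emph{components} of $\psi\in\La(\B)$ are the occurrences $N_1,\ldots,N_j$ of subformulas of the form $\Box\chi$ that are not in the scope of another box. The \emph{profile} of $\psi$ at time $t$ is the tuple of truth values of $N_1,\ldots,N_j$ at $C_t$.
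\end{definition}

We have $\sum_ib(N_i)=b(\psi)$. Also, the truth of $\psi$ at $C_t,y$ is determined by $y$ and the profile at time $t$.

\subsubsection{Unate connectives}
Suppose that all connectives in $\B$ are unate. The path from the root of $\psi$ to a component passes only through monotone and antitone argument places. Put $L_i=N_i$ if the number of antitone places on the path to $N_i$ is even, and $L_i=\lnot N_i$ otherwise. For each fixed valuation, the truth value of $\psi$ is a monotone function of those of $L_1,\ldots,L_j$. Hence:
\begin{itemize}
\item[$(\ast)$] If $\psi$ is true at $C_t,y$ and false at $C_{t+1},y$, then some $L_i$ falls at $t$. If $\psi$ is false at $C_t,y$ and true at $C_{t+1},y$, then some $L_i$ rises at $t$.
\end{itemize}

\begin{lemma}[Linear collapse]\label{lem:linear}
Let all connectives in $\B$ be unate and let $\psi\in\La(\B)$. Along any chain, $\Box\psi$ falls at most $b(\psi)$ times and rises at most $b(\psi)+1$ times. Moreover, $\rho(\psi)\leq b(\psi)+1$.
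\end{lemma}
\begin{proof}
We use induction on $b(\psi)$. By the inductive hypothesis, each $N_i$ falls at most $b(N_i)-1$ times and rises at most $b(N_i)$ times. So $L_i$ falls at most $b(N_i)$ times, and there are at most $b(\psi)$ times at which some $L_i$ falls.

Suppose that $\Box\psi$ falls at $t$. Some $y\in C_{t+1}$ falsifies $\psi$ at $C_{t+1}$. Since $y\in C_t$, it satisfies $\psi$ at $C_t$. By $(\ast)$, some $L_i$ falls at $t$. Thus $\Box\psi$ falls at most $b(\psi)$ times. Rises and falls alternate, so it rises at most $b(\psi)+1$ times.

Now take a run of $\psi$ of rank $r$. For each $0\leq t\leq r-2$, a valuation in $C_{t+1}\setminus C_{t+2}$ satisfies $\psi$ at $C_t$ and falsifies it at $C_{t+1}$. So some $L_i$ falls at $t$, and we get $r-1\leq b(\psi)$.
\end{proof}

\subsubsection{Arbitrary connectives}
With $\leftrightarrow$, the property $(\ast)$ fails and we count profiles instead. The golden ratio enters through the following inequality.

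\begin{lemma}\label{lem:ineq}
Let $u_1\geq u_2\geq\cdots>0$ have finite sum $U$. Let $P>0$ satisfy $\sum_{i>h}u_i\geq2^{-h}P$ for all $h\geq0$. Then $(U+P)^\beta\leq\sum_iu_i^\beta$.
\end{lemma}
\begin{proof}
We may assume that the right-hand side is finite. Taking $h=0$ gives $U\geq P$. Put $z_1=U-P/2$ and $z_i=2^{-i}P$ for $i\geq2$. Then $\sum_{i>h}z_i\leq\sum_{i>h}u_i$ for all $h\geq0$. Put $a_0=0$ and $a_i=\beta u_i^{\beta-1}$ for $i\geq1$. Since $\beta<1$, this sequence is nondecreasing. Rearranging nonnegative terms gives
\[
\sum_{i\geq1}a_iz_i=\sum_{h\geq0}(a_{h+1}-a_h)\sum_{i>h}z_i
\leq\sum_{h\geq0}(a_{h+1}-a_h)\sum_{i>h}u_i=\sum_{i\geq1}a_iu_i<\infty.
\]
By concavity, $z_i^\beta\leq u_i^\beta+a_i(z_i-u_i)$. Summing over $i$, and using $2^\beta=\gamma$ and $\sum_{i\geq2}\gamma^{-i}=1$, we obtain
\[
\sum_iu_i^\beta\geq\sum_iz_i^\beta=(U-P/2)^\beta+P^\beta.
\]
It remains to show $(U+P)^\beta-(U-P/2)^\beta\leq P^\beta$. The left-hand side decreases with $U$ on $[P,\infty)$. At $U=P$ it equals $(\gamma-\gamma^{-1})P^\beta=P^\beta$.
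\end{proof}

\begin{lemma}[Golden collapse]\label{lem:golden}
Let $\psi\in\La(\B)$. Along any chain, $c(\Box\psi)^\beta\leq\gamma\,b(\Box\psi)$, and $\psi$ has at most $(b(\psi)+1)^\alpha$ distinct profiles. Moreover, $\rho(\psi)\leq(b(\psi)+1)^\alpha$.
\end{lemma}
\begin{proof}
We use induction on $b(\psi)$. Let $P$ be the number of distinct profiles of $\psi$ along the chain. Ignore the components that are constant along the chain. List the others as $N_1,\ldots,N_j$ with $c(N_1)\geq\cdots\geq c(N_j)\geq1$, where $j=0$ is allowed. Put
\[
u_i=c(N_i)\quad(1\leq i\leq j),\qquad u_{j+l}=2^{-l}\quad(l\geq1),\qquad U=\sum_iu_i=1+\sum_{i\leq j}c(N_i).
\]

\smallskip\noindent\textbf{Number of profiles.} Let $0\leq h\leq j$. The tuple $(N_1,\ldots,N_h)$ takes at most $2^h$ values. The tuple $(N_{h+1},\ldots,N_j)$ takes at most $1+\sum_{h<i\leq j}c(N_i)$ values. Hence $P\leq2^h\sum_{i>h}u_i$. For $h>j$, this inequality reads $P\leq2^j$, which also holds. Lemma~\ref{lem:ineq}, the inductive hypothesis, and $\sum_{l\geq1}\gamma^{-l}=\gamma$ give
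\begin{equation}\label{eq:key}
(U+P)^\beta\leq\sum_{i\leq j}c(N_i)^\beta+\gamma\leq\gamma\,(b(\psi)+1).
\end{equation}
Since $P\leq U$, we have $\gamma P^\beta=(2P)^\beta\leq(U+P)^\beta$. Thus $P^\beta\leq b(\psi)+1$.

\smallskip\noindent\textbf{Number of changes.} For a profile $\pi$, let $Y_\pi$ be the set of valuations at which $\psi$ is true under $\pi$. At a time $t$ with profile $\pi$, the formula $\Box\psi$ holds iff $C_t\subseteq Y_\pi$. This inclusion changes its truth value at most once along the whole chain. So, for each $\pi$, there is at most one $t$ at which $\Box\psi$ changes while the profile is $\pi$ at both $t$ and $t+1$. The profile itself changes fewer than $U$ times. Hence $c(\Box\psi)\leq U+P$, and \eqref{eq:key} gives the required bound.

\smallskip\noindent\textbf{Rank.} Take a run of $\psi$ of rank $r$. Suppose that two times $t<t'<r$ have the same profile $\pi$. Then $C_{t'}\subseteq C_{t+1}\subseteq Y_\pi$, so $C_{t'+1}=C_{t'}$, a contradiction. Thus the run has at least $r$ distinct profiles.
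\end{proof}

\subsection{Nonexistence lemma}
\begin{lemma}[Nonexistence of small separators]\label{lem:non}\hfill
\begin{enumerate}
\item A $0^k$-separator has rank at least $k$, and a $01^k$-separator has rank at least $k+1$.
\item If all connectives in $\B$ are unate, no $0^k$-separator in $\La(\B)$ has fewer than $k$ boxes.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) A $0^k$-separator has a pattern that begins with $0^k1$. Its truth value at some $x$ therefore differs at $C_{k-1}$ and $C_k$, so $C_{k-1}\neq C_k$. Similarly, a pattern that begins with $01^k0$ gives $C_k\neq C_{k+1}$.

(2) Let $\varphi$ be the separator and consider the chain $C_0\supseteq\cdots\supseteq C_k$ from (1). As in the proof of Lemma~\ref{lem:linear}, some $L_i$ falls at each of the times $0,\ldots,k-2$, and each $L_i$ falls at most $b(N_i)$ times. By $(\ast)$, some $L_e$ rises at time $k-1$.

We claim that $L_e$ falls at most $b(N_e)-1$ times along this chain. If $L_e=N_e$, this is Lemma~\ref{lem:linear}. If $L_e=\lnot N_e$, the last change of $N_e$ is a fall. So $N_e$ has no more rises than falls, and the claim again follows from Lemma~\ref{lem:linear}. Therefore $k-1\leq b(\varphi)-1$.
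\end{proof}

\subsection{Existence lemmas}
Two things have to be achieved. A short formula must keep acting for many rounds on one cluster. It must also follow the prescribed pattern on \emph{every} cluster, although it is too short to describe the intended one. Counters achieve the first, and a test repeated in each round achieves the second.

\subsubsection{Counters}
Fix $K\geq2$. Given valuations $x_0,\ldots,x_K$, write $D_t=\{x_t,\ldots,x_K\}$. A \emph{word} is a function $f\colon\{0,\ldots,K\}\to\{0,1\}$, and a \emph{change} of $f$ is a $t<K$ with $f(t)\neq f(t+1)$. A subjective formula $N$ \emph{computes} $f$ if the values of its letters at $x_0,\ldots,x_K$ can be chosen so that, for all $t$, we have $D_t\models N$ iff $f(t)=1$. We always use fresh letters, so the choices for different formulas are compatible.

\begin{lemma}[Computing words]\label{lem:words}
Every word with at most $2^n$ changes is computed by a formula of $\La$ of length $O(2^n)$. If $\B$ contains a non-unate connective, the word is also computed by a formula of $\La(\B)$ of length $O(\gamma^n)$. The implied constants do not depend on $K$.
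\end{lemma}
\begin{proof}
If $p$ holds exactly at the $x_s$ with $s\geq a$, then $D_t\models\Box p$ iff $t\geq a$. So $\Box p\land\lnot\Box p'$ computes the characteristic word of any interval. A word with at most $2^n$ changes is the characteristic word of a union of at most $2^n$ intervals. This proves the first assertion.

Now let $F\in\B$ be non-unate, say in its first argument. There are tuples $\vec a,\vec a'$ with $F(y,\vec a)=y$ and $F(y,\vec a')=\lnot y$ for both truth values $y$. Fill the other argument places with $p$, $\lnot p$, $\top$, or $\bot$, so that they take the values $\vec a$ when $p$ is true and $\vec a'$ when $p$ is false. This expresses $N\leftrightarrow p$ with a single copy of $N$ and $O(1)$ further symbols.

We construct the formula by recursion on $n$. A word with at most one change is computed by $\Box p$ or $\lnot\Box p$. So let $n\geq1$ and let $f$ be nonconstant. At the cost of one negation, assume $f(0)=1$. Then $f$ consists of $r\leq2^{n-1}$ \emph{blocks}, each a nonempty string of $1$s followed by a nonempty string of $0$s, and then a possibly empty \emph{tail} of $1$s. Number the blocks from $0$. Let $\kappa(t)$ be the number of the block containing position $t$, with $\kappa(t)=r-1$ in the tail.

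The reflected Gray code lists $\{0,1\}^{n-1}$ without repetition as $g(0),\ldots,g(2^{n-1}-1)$, in such a way that the coordinate $g_i$ changes exactly $2^i$ times, for $0\leq i\leq n-2$. The word $t\mapsto g_i(\kappa(t))$ therefore has at most $2^i$ changes. By recursion, some $N_i$ computes it. Choose fresh letters as follows:
\begin{itemize}
\item $p_i$ holds at $x_s$ iff $g_i(\kappa(s))=1$;
\item $p$ holds at $x_s$ iff $s$ is outside the tail and $f(s)=1$;
\item $p'$ holds at $x_s$ iff $s$ is in the tail.
\end{itemize}
Put
\begin{equation}\label{eq:rec}
N=\Box p'\lor\Diamond\Bigl(p\land\bigwedge_{i=0}^{n-2}(N_i\leftrightarrow p_i)\Bigr).
\end{equation}
The first disjunct holds at $D_t$ iff $t$ is in the tail. Suppose that $t$ is not in the tail. The big conjunction holds at $D_t,x_s$ iff $\kappa(s)=\kappa(t)$. So the second disjunct says that the block of $t$ has a $1$ at some position $s\geq t$. By the shape of a block, this happens iff $f(t)=1$. Thus $N$ computes $f$.

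For a constant $d$ depending only on $\B$, the resulting formula has length at most $d+\sum_{i=0}^{n-2}(|N_i|+d)$. Choose $A\geq2d$ so large that words with at most one change need length at most $A-d$. We show by induction that the length is at most $A\gamma^n-d$. Since $\sum_{i=0}^{n-2}\gamma^i=\gamma^n-\gamma$, it is at most $d+A\gamma^n-A\gamma\leq A\gamma^n-d$.
\end{proof}

\begin{example}
Let $\leftrightarrow$ be primitive, and let $F_1=F_2=1,F_3=2,\ldots$ be the Fibonacci numbers. By \eqref{eq:rec}, a word with at most $2^i$ changes needs at most $F_{i+2}$ boxes. Take $K=2^n-1$ and the $n$-bit Gray code $g$. Let $N_i$ compute $g_i$, and let $p_i$ hold at $x_s$ iff $g_i(s)=1$. The formula $\lnot\bigwedge_{i<n}(N_i\leftrightarrow p_i)$ deletes exactly $x_t$ from $D_t$. So it has rank at least $2^n$ with at most $F_{n+3}-2$ boxes. For $n=10$, this gives $1024$ rounds from $231$ boxes, whereas a formula of $\La$ needs $1023$ boxes.
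\end{example}

Let $n$ be least with $2^n>K$, and fix letters $q_1,\ldots,q_n$. The \emph{label} $\lambda(x)$ of a valuation is the number whose binary digits are the values of $q_1,\ldots,q_n$ at $x$, most significant first.

\begin{definition}
A \emph{$K$-counter} consists of a function $\nu$ from clusters to natural numbers, formulas $\Eq,\Le,\Next$, and valuations $x_0,\ldots,x_K$, subject to two conditions.
\begin{enumerate}
\item For all $C$ and $x$, the formulas $\Eq$, $\Le$, $\Next$ hold at $C,x$ iff $\lambda(x)=\nu(C)$, $\lambda(x)\leq\nu(C)$, $\lambda(x)=\nu(C)+1$, respectively.
\item $\lambda(x_t)=\nu(D_t)=t$ for all $0\leq t\leq K$.
\end{enumerate}
Its \emph{length} is $|\Eq|+|\Le|+|\Next|$.
\end{definition}

Note that nothing is required of the value $\nu(C)$ when $C$ is not one of the $D_t$.

\begin{lemma}[Existence of short counters]\label{lem:counter}
There are $K$-counters of length $O(K)$ in $\La$, of length $O(K^\beta)$ in $\La(\B)$ if $\B$ contains a non-unate connective, and of length $O(\log K)$ in $\LB$. In the last case, $\nu(C)$ is the least label in $C$ for every nonempty $C$.
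\end{lemma}
\begin{proof}
\textbf{Comparisons.} Given subjective formulas $N_1,\ldots,N_n$, let $\nu(C)$ be the number whose binary digits are their truth values at $C$. Let $E_i$ be $q_i\leftrightarrow N_i$, where in this proof $\leftrightarrow$ is an abbreviation. Starting from $\Eq_{n+1}=\Le_{n+1}=\top$ and $\Loc_n=\lnot E_n$, define
\begin{align*}
\Eq_i&=E_i\land\Eq_{i+1} &&(i\leq n),\\
\Le_i&=(\lnot q_i\land N_i)\lor(E_i\land\Le_{i+1}) &&(i\leq n),\\
\Loc_i&=\bigl(E_i\leftrightarrow(q_{i+1}\lor\lnot N_{i+1})\bigr)\land\Loc_{i+1} &&(i<n).
\end{align*}
Put $\Eq=\Eq_1$, $\Le=\Le_1$, and $\Next=(q_1\lor\lnot N_1)\land\Loc_1$. The first two clearly have the required meaning.

For $\Next$, consider the sequence of pairs of truth values $(q_i,N_i)$. The formula says that the first pair is not $(0,1)$, that the last pair is unequal, and that a pair is unequal iff the next pair is $(0,1)$. Equivalently, the sequence consists of equal pairs, then one pair $(1,0)$, and then only pairs $(0,1)$. This means $\lambda(x)=\nu(C)+1$. Each $N_i$ occurs $O(1)$ times, so the total length is $O(\sum_i|N_i|)$.

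\smallskip\noindent\textbf{Without announcements.} As $t$ goes from $0$ to $K$, its $i$th digit changes fewer than $2^i$ times. Let $N_i$ compute this digit as in Lemma~\ref{lem:words}, and give $x_t$ the label $t$. Since $2^n\leq2K$, the length is $O(2^n)=O(K)$ in the first case and $O(\gamma^n)=O(K^\beta)$ in the second.

\smallskip\noindent\textbf{With announcements.} Put $\psi_i=q_i\to\Box q_i$ and $N_i=\up{\psi_1}\cdots\up{\psi_{i-1}}\Box q_i$. Announcing $\psi_i$ in a nonempty cluster keeps exactly the valuations at which $q_i$ takes its least value in that cluster. So the announcements $\psi_1,\ldots,\psi_{i-1}$ keep the valuations that agree with the least label on the first $i-1$ digits. Hence $N_i$ is the $i$th digit of the least label, and any valuations with $\lambda(x_t)=t$ will do.

An announcement operator commutes with the Boolean connectives and does not affect letters. We can therefore share the prefixes of the $N_i$. In the clauses for $\Eq_i,\Le_i,\Loc_i$, replace $N_i$ by $\Box q_i$ and $N_{i+1}$ by $\up{\psi_i}\Box q_{i+1}$, and put $\up{\psi_i}$ in front of the recursive call. By downward induction on $i$, each old formula of index $i$ is equivalent to the new one prefixed by $\up{\psi_1}\cdots\up{\psi_{i-1}}$. Each clause now adds $O(1)$ symbols, so the total length is $O(n)$.
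\end{proof}

\subsubsection{Separators}
Fix a $K$-counter and a subjective formula $\theta$. The latter is $\top$ except in Lemma~\ref{lem:conexp}. Let $\First$ and $\Last$ be conjunctions of $n$ literals saying that the label is $0$ and $K$, respectively. Define
\begin{align*}
\Go&=\theta\land\Diamond\Eq\land\Box(\Le\to\Eq)\land\Diamond\Next,&
\End&=\Diamond\top\land\Box\Last,\\
\varphi^0&=(\Go\land\lnot\Le)\lor(\End\land\First),&
\varphi^1&=\lnot\bigl((\Go\land\Eq)\lor(\End\land(\First\lor\Last))\bigr).
\end{align*}
Besides $\theta$, the formula $\Go$ says that $\nu(C)$ really is the least label in $C$ and that the next label also occurs. In particular, $\Go$ and $\End$ are incompatible, and both are false at $\varnothing$. The lengths of $\varphi^0$ and $\varphi^1$ are linear in $n$, $|\theta|$, and the length of the counter.

Write $C^{\geq t}=\{y\in C:\lambda(y)\geq t\}$. Call $C$ \emph{complete} if it contains a valuation of label $0$, $\Go$ holds at $C^{\geq t}$ for all $0\leq t<K$, and $\End$ holds at $C^{\geq K}$. If $\theta=\top$, then $D_0$ is complete.

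\begin{lemma}[Existence of separators]\label{lem:sep}\hfill
\begin{enumerate}
\item $\varphi^0$ is $0^K$-valid in S5, and $\varphi^1$ is $01^{K-1}$-valid in K45.
\item If a complete cluster exists, then in S5, $\varphi^0$ is not $0^{K+1}$-valid and $\varphi^1$ is not $01^K$-valid.
\item If none exists, then $\varphi^0$ is $0^\omega$-valid in S5 and $\varphi^1$ is $01^\omega$-valid in K45.
\end{enumerate}
\end{lemma}
\begin{proof}
At a cluster satisfying $\Go$, both formulas delete exactly the valuations of least label, and the least label increases by exactly one. So the following holds for a run of either formula, where $\mu$ is the least label in $C_0$.
\begin{itemize}
\item[$(\ast\ast)$] If $t\geq1$ and $\Go$ holds at $C_0,\ldots,C_{t-1}$, then for all $s\leq t$ we have $C_s=C_0^{\geq\mu+s}$, and the least label in $C_s$ is $\mu+s$.
\end{itemize}
For (1) and (3), we show that the pattern can depart from $0^\omega$, respectively $01^\omega$, only at time $K$ and only if $C_0$ is complete.

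\smallskip\noindent\textbf{The formula $\varphi^0$.} If $\Go$ fails at $C$, then $C|\varphi^0=\varnothing$, because $\End\land\First$ is false at every member of $C$. Also, $\varphi^0$ is false at $\varnothing,x$ for every $x$.

Let $x\in C_0$, and suppose that $\varphi^0$ is false at $C_0,x$ and true at $C_t,x$, where $t\geq1$. Then $C_t\neq\varnothing$, so $\Go$ holds at $C_0,\ldots,C_{t-1}$. Falsity at time $0$ gives $\lambda(x)\leq\mu$, and hence $\lambda(x)=\mu$ because $x\in C_0$. If $\Go$ holds at $C_t$, then $\nu(C_t)=\mu+t$ by $(\ast\ast)$, so $\Le$ holds at $C_t,x$. Therefore the true disjunct at $C_t,x$ is $\End\land\First$. This gives $\mu+t=K$ and $\mu=0$. So $t=K$, and $C_0$ is complete by $(\ast\ast)$.

\smallskip\noindent\textbf{The formula $\varphi^1$.} If $\End$ holds at $C$, then $C|\varphi^1=\varnothing$. If neither $\Go$ nor $\End$ holds at $C$, then $\varphi^1$ is true at $C,x$ for every $x$, and $C|\varphi^1=C$. So once $\Go$ fails in a run, $\varphi^1$ is true at every valuation at all later times.

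Let $x$ be arbitrary, and suppose that $\varphi^1$ is false at $C_0,x$ and at $C_t,x$, where $t\geq1$. Then $\Go$ holds at $C_0,\ldots,C_{t-1}$, and falsity at time $0$ gives $\lambda(x)=\mu$. By $(\ast\ast)$, $\Go\land\Eq$ is false at $C_t,x$. So $\End\land(\First\lor\Last)$ holds there. This gives $\mu+t=K$ and $\mu\in\{0,K\}$. Again $\mu=0$, $t=K$, and $C_0$ is complete.

\smallskip\noindent\textbf{Proof of (2).} Let $C$ be complete and let $x\in C$ have label $0$. By induction on $t$, the run of either formula satisfies $C_t=C^{\geq t}$ for $t\leq K$. Both formulas are false at $C_0,x$. At $C_K,x$, the formula $\varphi^0$ is true and $\varphi^1$ is false.
\end{proof}

When only boxes are counted, a direct construction almost meets Lemma~\ref{lem:non}(2).

\begin{lemma}[Existence of a $0^k$-separator with $k+2$ boxes]\label{lem:kplus2}
For every $k\geq2$, there is a $0^k$-separator in $\La$ with $k+2$ boxes.
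\end{lemma}
\begin{proof}
Take satisfiable propositional formulas $\chi_0,\ldots,\chi_k$ that partition the valuations. A valuation has \emph{type} $i$ if it satisfies $\chi_i$. Put
\[
\varphi=\Bigl(\lnot\chi_0\land\bigwedge_{i=0}^{k-2}\bigl((\chi_{i+1}\lor\chi_k)\to\Diamond\chi_i\bigr)\Bigr)
\lor\Bigl(\Diamond\chi_k\land\bigl((\chi_k\land\Box\lnot\chi_0)\lor(\chi_0\land\Box\lnot\chi_{k-1})\bigr)\Bigr).
\]
This formula has $k+2$ boxes. Its truth at $C,x$ depends on the type of $x$ as follows.
\begin{itemize}
\item For type $i$ with $1\leq i\leq k-1$, it is true iff type $i-1$ occurs in $C$.
\item For type $k$, it is true iff types $0,\ldots,k-2$ all occur, or type $k$ occurs and type $0$ does not.
\item For type $0$, it is true iff type $k$ occurs and type $k-1$ does not.
\end{itemize}

\smallskip\noindent\textbf{$\varphi$ is $0^k$-valid.} Let $x\in C_0$ falsify $\varphi$. If $x$ has type $i$ with $1\leq i\leq k-1$, then type $i-1$ is absent forever, so the pattern is $0^\omega$. If $x$ has type $k$, then one of the types $0,\ldots,k-2$ is absent forever, and type $k$ is deleted in the first round. The pattern is again $0^\omega$.

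Let $x$ have type $0$, and suppose that $\varphi$ is true at $C_t,x$ with $t\geq1$. Then type $k$ survived the first round. Since type $0$ occurs in $C_0$, all of the types $0,\ldots,k-2$ occur in $C_0$. So does type $k-1$, because $\varphi$ is false at $C_0,x$. By induction on $s\leq k-1$, the types $s,\ldots,k-1$ occur in $C_s$. As type $k-1$ does not occur in $C_t$, we get $t\geq k$.

\smallskip\noindent\textbf{$\varphi$ is not $0^{k+1}$-valid.} If all types occur in $C_0$, then for $s\leq k$ the types in $C_s$ are exactly $s,\ldots,k$. So the pattern at a valuation of type $0$ begins with $0^k1$.
\end{proof}

\subsection{Complexity lemmas}
In this subsection, ``the four problems'' are those of Theorem~\ref{thm:complexity}. Valuations are restricted to the letters of the input formula. In all our languages, a formula can be evaluated at $C,x$ in time polynomial in its length and $|C|$. Indeed, each occurrence of a subformula has to be evaluated on only one subset of $C$, at the valuations in $C\cup\{x\}$. A run from $C$ has rank at most $|C|$. So a proposed counterexample $C,x$ can also be checked in time polynomial in the length of the formula and $|C|$.

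\begin{lemma}\label{lem:conp}
For $\La(\B)$, the four problems are coNP-complete.
\end{lemma}
\begin{proof}
\textbf{Membership.} Let $C,x$ be a counterexample for $\varphi$, and let $r$ be the rank of its run. By Lemma~\ref{lem:golden}, $r\leq|\varphi|^\alpha$. Form $C'\subseteq C$ as follows. For each $t\leq r$ and each subformula $\Box\psi$ of $\varphi$ that is false at $C_t$, include one $y\in C_t$ with $C_t,y\not\models\psi$. Also include $x$ if $x\in C$, and some member of $C$ if $C\neq\varnothing$. Then $|C'|\leq b(\varphi)(r+1)+2$.

By induction on subformulas $\psi$, we have $C_t\cap C',y\models\psi$ iff $C_t,y\models\psi$, for all $t$ and $y$. The chosen witnesses handle the case of a false box, also for $t>r$, where $C_t=C_r$. Hence the run from $C'$ is $(C_t\cap C')_{t\geq0}$. So $C',x$ is a counterexample of polynomial size in the same class.

\smallskip\noindent\textbf{Hardness.} Let $\chi$ be propositional. Its truth value never changes, so $\lnot\chi$ is $01^\omega$-valid iff $\chi$ is unsatisfiable. Now let $p$ be a fresh letter. If $\chi$ is unsatisfiable, $\chi\land\Box p$ is $0^\omega$-valid. Otherwise, take $x$ satisfying $\chi\land\lnot p$. The pattern of $\chi\land\Box p$ at $\{x\},x$ is then $01^\omega$.
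\end{proof}

\begin{lemma}\label{lem:conexp}
For $\LB$, the four problems are coNEXPTIME-complete.
\end{lemma}
\begin{proof}
Every cluster has at most $2^{|\varphi|}$ members, which gives membership.

For hardness we use the following NEXPTIME-complete problem \citep[see][]{Pap,vEB}. An instance consists of a finite set $T$ of tiles, a tile $\tau_0\in T$, relations $T_\to,T_\uparrow\subseteq T\times T$, and $h\geq1$ in unary. The question is whether the $2^h\times2^h$ square can be tiled with $\tau_0$ at the origin, horizontally adjacent pairs in $T_\to$, and vertically adjacent pairs in $T_\uparrow$.

Put $K=4^h$, so that $n=2h+1$, and take the $\LB$ counter of Lemma~\ref{lem:counter}. A label $t<K$ stands for the cell in row $\lfloor t/2^h\rfloor$ and column $t\bmod2^h$. The letter $q_1$ says that the label is at least $K$. Let $\mathit{Col}$ say that the last $h$ digits of the label are $0$. Let $\mathit{Up}$ say $\lambda(x)=\nu(C)+2^h$. It is obtained by applying the construction of $\Next$ to the first $h+1$ digits and that of $\Eq$ to the others, so it has polynomial length. Take pairwise incompatible satisfiable propositional formulas $\chi_\tau$ $(\tau\in T)$ in fresh letters, and put
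\begin{multline*}
\theta=\Box(\First\to\chi_{\tau_0})\land\bigvee_{\tau\in T}\Box\Bigl((\Eq\to\chi_\tau)\land
\Bigl((\Next\land\lnot\mathit{Col})\to\bigvee_{(\tau,\tau')\in T_\to}\chi_{\tau'}\Bigr)\\
\land\Bigl((\mathit{Up}\land\lnot q_1)\to\bigvee_{(\tau,\tau')\in T_\uparrow}\chi_{\tau'}\Bigr)\Bigr).
\end{multline*}

Suppose that $C$ is complete. For each $t<K$, the least label in $C^{\geq t}$ is $t$, and $\theta$ holds at $C^{\geq t}$. So the valuations of label $t$ share a unique tile $\tau(t)$, and $\tau(0)=\tau_0$. If $t$ is not in the last column, the clause for $\Next$ gives $(\tau(t),\tau(t+1))\in T_\to$. If $t$ is not in the last row, the clause for $\mathit{Up}$ gives $(\tau(t),\tau(t+2^h))\in T_\uparrow$. Thus we have a tiling.

Conversely, given a tiling, let $x_t$ have label $t$ and the tile of cell $t$ for $t<K$, and let $x_K$ have label $K$. Then $\theta$ holds at every $D_t$ with $t<K$, since $\mathit{Col}$ and $q_1$ exempt the borders. So $D_0$ is complete.

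By Lemma~\ref{lem:sep}, there is no tiling iff $\varphi^0$ is $0^\omega$-valid in S5. Likewise, for each of the three classes, there is no tiling iff $\varphi^1$ is $01^\omega$-valid in that class. Both formulas can be constructed in polynomial time.
\end{proof}

\section{Discussion}\label{sec:disc}
\paragraph*{Interpretation of the results}
For one agent and the basic language, the fragility of lies found by \citet{Ya} has a definite price. A lie that is guaranteed to stay false for $k-1$ announcements, and can come true at the $k$th, needs between $k$ and $k+2$ boxes. Nesting the boxes or adding letters cannot lower this price. The reason is that deleting possibilities directly can only make a belief true. A belief is lost only when a belief nested inside it changes in the right direction.

A biconditional lets changes in both directions count. In \eqref{eq:rec}, the Gray code turns each change of an inner belief into a new block, and each block yields two changes of the outer belief. This doubling gives the Fibonacci recurrence. Lemma~\ref{lem:ineq} shows that no other arrangement of subformulas improves the exponent.

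Our lengths count each letter as one symbol. Writing the indices of letters in binary multiplies the length $s$ of a separator by $O(\log s)$, so the exponents in Theorem~\ref{thm:length}(1) and (2) are unaffected.

\paragraph*{PAL and BPAL}
In public announcement logic (PAL), an announcement deletes states instead of arrows. On a single-agent S5 model this produces the same runs, so the rank bounds apply to PAL updates as well.

They also give a lower bound on succinctness. With $\psi_i=q_i\to\Box q_i$, the PAL formula $[!\psi_1]\cdots[!\psi_n]\bot$ has length $O(n)$ and is false exactly at the states of least label in a cluster. It therefore has a run of rank $2^n$. Formulas that are equivalent in S5 have the same runs. By Theorem~\ref{thm:collapse}, every formula of $\La$ equivalent to it in single-agent S5 has at least $2^n-1$ boxes. Exponential gaps of this kind were proved by \citet{Lutz} over arbitrary models and by \citet{FHIK} over S5 with several agents. The example here uses one agent but a growing number of letters.

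\paragraph*{Future work}
We have not closed the gap between $k$ and $k+2$ in Theorem~\ref{thm:collapse}(3). For $01^k$-separators, and for non-unate connectives, we have determined the order of growth but not the constants. Finally, our separators remain separators when further agents are added, but our lower bounds concern only formulas with one agent. In particular, they say nothing about the classes $[0^k]$ in KD45, which require at least two agents.

\end{document}
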